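# Concentration of quadratic forms with predictable variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanson–Wright inequalities are proved for variables drawn one after another, with variances that may depend on the previous draws. For conditionally Gaussian variables, the operator norm term of the classical inequality is unaffected. The variance term must be multiplied by an unbounded factor, which is computed exactly. Under a Bernstein moment condition, the optimal variance term weights each coefficient by only one of its two variances, as in an inequality of Bellec.

## 1. Concentration of a quadratic form of sequentially drawn variables

Let $A=(a_{ij})$ be a real symmetric $n\times n$ matrix, with operator norm $\|A\|$ and Frobenius norm $\|A\|_F$. For centered variables $\xi_1,\dots,\xi_n$ with variances $\sigma_1^2,\dots,\sigma_n^2$, put
$$
Q=\xi^TA\xi-\sum_{i=1}^n a_{ii}\sigma_i^2,\qquad D_\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad A_\sigma=D_\sigma AD_\sigma .
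$$
The Hanson–Wright inequality [10, 13] controls $Q$ through a common subgaussian bound on the variables. The next two results take the individual variances into account.

**Proposition 1** (Gaussian chaos [4, Example 2.12]). *If the $\xi_i$ are independent and Gaussian, then for all $x>0$,*
$$
\mathbb P\big(Q>2\|A_\sigma\|_F\sqrt x+2\|A_\sigma\|x\big)\le e^{-x}.
$$

**Proposition 2** (Bellec [3]). *If the $\xi_i$ are independent and*
$$
\mathbb E\,\xi_i^{2p}\le \tfrac12\,p!\,\sigma_i^2K^{2(p-1)}\qquad\text{for all integers }p\ge2, \tag{1}
$$
*then for all $x>0$,*
$$
\mathbb P\big(Q>8\sqrt3\,K\|AD_\sigma\|_F\sqrt x+256K^2\|A\|x\big)\le e^{-x}.
$$

In Proposition 2 the matrix $D_\sigma$ appears on one side of $A$ only. This might look like a loss in the proof, since both sides can be kept for diagonal-free forms in independent sparse subgaussian variables [7, 17].

We ask what becomes of these two propositions when each variance is chosen after the previous variables have been observed. For linear forms nothing changes: Freedman's inequality [9] is Bernstein's inequality, restricted to the event where the sum of the conditional variances is small. For quadratic forms the answer is different, and it is governed by the one-sided term.

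Fix a filtration $(\mathcal F_t)_{0\le t\le n}$ and a random permutation $\pi$ such that $\pi(t)$ is $\mathcal F_{t-1}$-measurable. The variable with index $\pi(t)$ is drawn at time $t$. Write $i\prec j$ if $i$ is drawn before $j$, and $i\wedge j$ for the earlier of the two indices. A family $(y_j)$ is *adapted* if $y_{\pi(t)}$ is $\mathcal F_t$-measurable, and *predictable* if it is $\mathcal F_{t-1}$-measurable. On $\{\pi(t)=j\}$, set $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

From now on $\xi$ is adapted, $\mathbb E_j\xi_j=0$ and $\sigma_j^2=\mathbb E_j\xi_j^2$. The quantities $Q$, $D_\sigma$ and $A_\sigma$ are built from these random variances. The constant $K>0$ is deterministic.

**Assumption 1** (Conditionally Gaussian variables). We have $\xi_j=\sigma_jg_j$ with $0\le\sigma_j\le K$, where $g$ is adapted and $g_{\pi(t)}$ is standard normal and independent of $\mathcal F_{t-1}$.

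**Assumption 2** (Conditional Bernstein condition). Condition (1) holds almost surely with $\mathbb E_i$ in place of $\mathbb E$.

**Example 1** (Adaptive queries). An algorithm reads some coordinates of a standard Gaussian vector $g$, choosing each one from the values already seen. Let $J$ be the set of coordinates read, and list the others last. Assumption 1 holds with $\sigma_j=\mathbf 1_{j\in J}$ and $K=1$, and $Q=g_J^TA_{JJ}g_J-\operatorname{tr}A_{JJ}$.

**Example 2.** Martingale differences bounded by $K$ satisfy Assumption 2.

Define the two-sided and one-sided variance terms
$$
V=\|A_\sigma\|_F^2=\sum_{i,j}a_{ij}^2\sigma_i^2\sigma_j^2,\qquad W=K^2\sum_{i,j}a_{ij}^2\sigma_{i\wedge j}^2 .
$$
Either assumption implies $\sigma_j\le K$, so $V\le W\le2K^2\|AD_\sigma\|_F^2$.

The Gaussian result involves a function $\psi$. For $z\ge0$, $z\ne1$, let
$$
T(z)=\int_0^ze^{t^2/2}\,dt-\frac{ze^{z^2/2}}{z^2-1},\qquad\text{so that}\qquad T'(z)=\frac{2e^{z^2/2}}{(z^2-1)^2}.
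$$
Then $T$ increases from $0$ to $\infty$ on $[0,1)$, and from $-\infty$ to $\infty$ on $(1,\infty)$. For $a\in[0,1)$, let $b>1$ solve $T(b)=T(a)$, and set
$$
r=\frac{1-a^2}{b^2-a^2},\qquad \psi(r)=b^2r. \tag{2}
$$
Since $1/r=1+(b^2-1)/(1-a^2)$, the number $r$ decreases continuously from $r_0\approx0.2216$ to $0$ as $a$ increases. Thus (2) defines $\psi$ on $(0,r_0]$, with $\psi(r_0)=1$. Put $\psi(r)=1$ for $r>r_0$.

As $a\to1$, we have $(1-a^2)T(a)\to\sqrt e$ and $\log T(b)\sim b^2/2$. Hence
$$
\psi(r)\sim2r\log(1/r)\qquad(r\to0). \tag{3}
$$
By continuity, $\psi(r)$ is comparable to $r\log(e/r)$ on $(0,1]$.

**Theorem 3.** *Under Assumption 1, for all $v,w,c,x>0$,*
$$
\mathbb P\Big(Q>2\sqrt{w\,\psi(v/w)\,x}+2cx,\ \ V\le v,\ \ W\le w,\ \ \|A_\sigma\|\le c\Big)\le e^{-x}. \tag{4}
$$

**Corollary 4.** *Let $A$ be diagonal-free and $\xi_j=\sigma_j\zeta_j$, where $\zeta$ is adapted and $\mathbb E_je^{s\zeta_j}\le e^{s^2/2}$ for all real $s$. Here $\sigma_j\in[0,K]$ is any predictable scale, from which $V$, $W$ and $A_\sigma$ are computed. Then (4) holds with $Q/C$ in place of $Q$, for an absolute constant $C$.*

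**Theorem 5.** *Under Assumption 2, if $A$ is diagonal-free, then for all $w,x>0$,*
$$
\mathbb P\big(Q>2\sqrt{wx}+5K^2\|A\|x,\ \ W\le w\big)\le e^{-x}. \tag{5}
$$
*For general $A$, the same holds with $\sqrt6$ and $8$ in place of $2$ and $5$.*

The variance terms of (4) and (5) are optimal, constants included, for every ratio $v/w$.

**Theorem 6.** *Let $0<r\le1$ and $\kappa,C\ge0$. Suppose that*
$$
\mathbb P\big(Q>2\sqrt{\kappa wx}+CK^2\|A\|x,\ \ V\le rw,\ \ W\le w\big)\le e^{-x} \tag{6}
$$
*for all $w,x>0$, all $n$, all diagonal-free $A$, and all $\xi$ drawn in the order $1,\dots,n$ that satisfy Assumption 1. Then $\kappa\ge\psi(r)$. With Assumption 2 in place of Assumption 1, the conclusion is $\kappa\ge1$.*

By (3) and Theorem 6, the variance term in (4) cannot be replaced by any constant multiple of $\sqrt{vx}$. So the direct analogue of Freedman's inequality is false for quadratic forms, even for Gaussian variables. Once $W\le w$ is known, the additional bound $V\le v$ improves the Gaussian variance term exactly when $v<r_0w$. Under the Bernstein condition it never does. In contrast, (4) keeps the realized operator norm $\|A_\sigma\|$ with the coefficient $2$, which is optimal already for $Q=g_1^2-1$.

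For deterministic variances, rescaling to $\sigma_j=K=1$ turns Theorem 3 into Proposition 1. Drawing independent variables in order of increasing variance gives $W\le K^2\|AD_\sigma\|_F^2$, so Theorem 5 contains Proposition 2. Replacing $A$ by $-A$ gives the lower tails.

In Example 1, if $|a_{ij}|\le1$ and $|J|\le d$, we may take $v=d^2$ and $w=2nd$. With probability at least $1-e^{-x}$,
$$
Q\le Cd\sqrt{x\log(en/d)}+2x\max_{|I|\le d}\|A_{II}\|.
$$
A union bound over $J$ in Proposition 1 would instead replace $x$ by $x+d\log(en/d)$. A related factor $d\sqrt{\log n}$ appears in the bound on the level-two Fourier coefficients of decision trees, which is an estimate of expectations; see [14] and the work of Tal discussed there.

Ziemann's proof of the Hanson–Wright inequality [18] uses, for diagonal-free $A$, only the martingale structure and a deterministic variance proxy. Under Assumption 1 it gives a bound in terms of $K^2\|A\|_F$ and $K^2\|A\|$, which ignores the variances actually used. Skórski [15] obtains the constants of Proposition 1 for independent variables with variance and variance proxy equal to one. We know of no earlier determination of the variance term for predictable variances.

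The upper bounds use Marton's transportation method [12]. It reduces Theorem 3 to a sharp weighted martingale inequality, Proposition 7, which we prove by Burkholder's method of special functions. Square-root boundaries enter as in Breiman [5] and Davis [8]. The order $r\log(e/r)$ in Proposition 7 can also be derived from good-$\lambda$ inequalities of the type in [6], and sharp square function inequalities for Muckenhoupt weights are given in [2]. The exact function $\psi$ appears to be new.

## 2. Proofs of Theorem 3, Corollary 4 and Theorem 5

We begin with two facts about a change of measure. Let $\tilde{\mathbb P}$ have a bounded $\mathcal F_n$-measurable density $Z$ with respect to $\mathbb P$, and let $H=\mathbb E[Z\log Z]$. Write $\tilde{\mathbb E}$ and $\tilde{\mathbb E}_j$ for the corresponding expectations.

For an adapted family $X$, let $H_j$ be the relative entropy of the conditional law of $X_j$ under $\tilde{\mathbb P}$ with respect to that under $\mathbb P$. Both laws are taken just before $j$ is drawn. Then
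$$
\tilde{\mathbb E}\sum_jH_j\le H. \tag{7}
$$
Indeed, with $Z_t=\mathbb E[Z\mid\mathcal F_t]$, the density of one conditional law with respect to the other is $\mathbb E[Z_t/Z_{t-1}\mid\mathcal F_{t-1},X_{\pi(t)}]$. Jensen's inequality gives
$$
\tilde{\mathbb E}H_{\pi(t)}\le\mathbb E[Z_t\log Z_t]-\mathbb E[Z_{t-1}\log Z_{t-1}].
$$
The sum telescopes, and $\mathbb E[Z_0\log Z_0]\ge0$.

Next, if $y$ and $z$ are adapted and square integrable under $\tilde{\mathbb P}$, and $\tilde{\mathbb E}_jz_j=0$, then
$$
\tilde{\mathbb E}\big[y_iz_j\mathbf 1_{i\prec j}\big]=0. \tag{8}
$$
This follows by summing over $t$, since $y_i\mathbf 1\{i\prec j,\ \pi(t)=j\}$ is $\mathcal F_{t-1}$-measurable. Note also that $\{\pi(t)\prec j\}\in\mathcal F_{t-1}$.

*Proof of Theorem 3.* Let $\mathcal E=\{V\le v,\ W\le w,\ \|A_\sigma\|\le c\}$ and $\nu=w\psi(v/w)$. We may assume $\mathbb P(\mathcal E)>0$. Fix $0<\lambda<1/(2c)$ and put $\varepsilon=1-2\lambda c$. We will show that
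$$
\mathbb E\big[e^{\lambda Q}\mathbf 1_{\mathcal E}\big]\le\exp(\lambda^2\nu/\varepsilon). \tag{9}
$$
Markov's inequality with $1/\lambda=2c+\sqrt{\nu/x}$ then gives (4).

Take any $\tilde{\mathbb P}$ as above with $\tilde{\mathbb P}(\mathcal E)=1$, and take $X=g$. Let $F_j$ be the conditional distribution function of $g_j$ under $\tilde{\mathbb P}$. It is continuous, because this conditional law has a density. With $\Phi$ the standard normal distribution function, set
$$
z_j=\Phi^{-1}(F_j(g_j)),\qquad u_j=g_j-z_j .
$$
Under $\tilde{\mathbb P}$, the variable $z_{\pi(t)}$ is standard normal and independent of $\mathcal F_{t-1}$. Let
$$
m_j=\tilde{\mathbb E}_ju_j,\qquad d_j=\tilde{\mathbb E}_j[u_jz_j],\qquad e_j=\tilde{\mathbb E}_ju_j^2.
$$
Bessel's inequality and Proposition 8(i) give
$$
e_j\ge m_j^2+d_j^2,\qquad H_j\ge\tfrac12e_j+d_j-\log(1+d_j). \tag{10}
$$

Expand
$$
Q=(z^TA_\sigma z-\operatorname{tr}A_\sigma)+2u^TA_\sigma z+u^TA_\sigma u .
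$$
The first term has mean zero under $\tilde{\mathbb P}$, by (8) and $\tilde{\mathbb E}_jz_j^2=1$. The last term is at most $c\sum_j u_j^2$ on $\mathcal E$. Put
$$
h_j=\sum_{i\prec j}a_{ij}\sigma_iz_i,\qquad s_j=\sum_{i\prec j}a_{ij}^2\sigma_i^2,
$$
where the sums run over $i$. Applying (8) to the middle term, we obtain
$$
\tilde{\mathbb E}Q\le\tilde{\mathbb E}\sum_j\big(2\sigma_jh_jm_j+2a_{jj}\sigma_j^2d_j+ce_j\big).
$$

Let $y_j=\lambda a_{jj}\sigma_j^2$, so that $|y_j|\le\lambda c$ on $\mathcal E$. By (7) and (10),
$$
\lambda\tilde{\mathbb E}Q-H\le\tilde{\mathbb E}\sum_j\Big(\big[2\lambda\sigma_jh_jm_j-\tfrac\varepsilon2m_j^2\big]+\big[y_jd_j-\tfrac\varepsilon2d_j^2\big]+\big[y_jd_j-d_j+\log(1+d_j)\big]\Big).
$$
The first two brackets are at most $2\lambda^2\sigma_j^2h_j^2/\varepsilon$ and $y_j^2/(2\varepsilon)$. Maximizing the third over $d_j$ bounds it by $-y_j-\log(1-y_j)\le y_j^2/(2\varepsilon)$. Therefore
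$$
\lambda\tilde{\mathbb E}Q-H\le\frac{\lambda^2}{\varepsilon}\,\tilde{\mathbb E}\sum_j\big(2\sigma_j^2h_j^2+a_{jj}^2\sigma_j^4\big). \tag{11}
$$

Each $h_j$ is a sum of the variables $z_{\pi(t)}$ with bounded $\mathcal F_{t-1}$-measurable coefficients. Apply Proposition 7(i) under $\tilde{\mathbb P}$, with $r=v/w$ and $\theta=\sigma_j^2/K^2$:
$$
\tilde{\mathbb E}[\sigma_j^2h_j^2]\le\ell\,\tilde{\mathbb E}[\sigma_j^2s_j]+\beta K^2\,\tilde{\mathbb E}s_j .
$$
Since $\ell+\beta\ge1$, we also have $\sigma_j^4\le\ell\sigma_j^4+\beta K^2\sigma_j^2$. Moreover,
$$
V=\sum_j(2\sigma_j^2s_j+a_{jj}^2\sigma_j^4),\qquad W=K^2\sum_j(2s_j+a_{jj}^2\sigma_j^2).
$$
So the expectation on the right of (11) is at most $\tilde{\mathbb E}[\ell V+\beta W]\le\ell v+\beta w=\nu$.

Finally, choose $Z$ proportional to $e^{\lambda\min(Q,M)}\mathbf 1_{\mathcal E}$. Then
$$
\log\mathbb E\big[e^{\lambda\min(Q,M)}\mathbf 1_{\mathcal E}\big]=\lambda\tilde{\mathbb E}\min(Q,M)-H\le\lambda^2\nu/\varepsilon .
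$$
Letting $M\to\infty$ proves (9). ∎

*Proof of Corollary 4.* Let $G$ be standard normal. Use $t_+\le e^{st-1}/s$ with $s=1+y$. For a large enough absolute constant $C_0$ and all $y\ge0$,
$$
\mathbb E_j(\pm\zeta_j-y)_+\le e^{-y^2/2}\le\mathbb E(C_0G-y)_+ .
$$
Both laws are centered, so the conditional law of $\zeta_j$ is dominated by that of $C_0G$ in the convex order.

By the measurable form of Strassen's theorem [11], two probability kernels that are pointwise in convex order have a kernel of martingale couplings. Enlarge the filtration by one independent uniform variable at each step, and use it to sample $C_0g_j$ from this coupling, given the past and $\zeta_j$. Then $(\sigma_jg_j)$ satisfies Assumption 1. Given the original $\mathcal F_n$, the $g_j$ are independent with means $\zeta_j/C_0$.

As $A$ is diagonal-free, the form $Q'$ of $(\sigma_jg_j)$ satisfies $\mathbb E[Q'\mid\mathcal F_n]=Q/C_0^2$. Since $\mathcal E\in\mathcal F_n$, Jensen's inequality transfers (9) from $Q'$ to $Q/C_0^2$. ∎

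*Proof of Theorem 5.* By scaling, take $K=1$. Suppose that the event to be bounded has probability $e^{-H}>0$. Let $\tilde{\mathbb P}$ be $\mathbb P$ conditioned on it, so that its relative entropy is $H$. Take $X=\xi$ and put
$$
m_j=\tilde{\mathbb E}_j\xi_j,\qquad z_j=\xi_j-m_j,\qquad \Delta_j=\tilde{\mathbb E}_j\xi_j^2-\sigma_j^2,\qquad h_j=\sum_{i\prec j}a_{ij}z_i .
$$
Let $A_0$ be the off-diagonal part of $A$. By (8),
$$
\tilde{\mathbb E}Q=\tilde{\mathbb E}\sum_ja_{jj}\Delta_j+2\tilde{\mathbb E}\sum_jm_jh_j+\tilde{\mathbb E}[m^TA_0m]. \tag{12}
$$
Proposition 8(ii) gives
$$
m_j^2\le2H_j,\qquad|\Delta_j|\le\sigma_j\sqrt{2H_j}+H_j,\qquad\tilde{\mathbb E}_jz_j^2\le\sigma_j^2+\Delta_j\le\big(\sigma_j+\sqrt{H_j}\big)^2 .
$$

Let $w_0$ and $w_1$ be the $\tilde{\mathbb P}$-means of the off-diagonal and diagonal parts of $W$, so that $w_0+w_1\le w$. Use the orthogonality of martingale increments, then Minkowski's inequality, the bound $\sum_ja_{ij}^2\le\|A\|^2$ and (7):
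$$
\Big(\tilde{\mathbb E}\sum_jh_j^2\Big)^{1/2}\le\Big(\tilde{\mathbb E}\sum_{i,j:\,i\prec j}a_{ij}^2\big(\sigma_i+\sqrt{H_i}\big)^2\Big)^{1/2}\le\sqrt{w_0/2}+\|A\|\sqrt H .
$$
Also $\tilde{\mathbb E}\sum_j m_j^2\le2H$. By the Cauchy–Schwarz inequality, the three terms of (12) are at most
$$
\sqrt{2w_1H}+\|A\|H,\qquad 2\sqrt{w_0H}+2\sqrt2\,\|A\|H,\qquad 2\|A_0\|H .
$$

If $A$ is diagonal-free, the first term of (12) vanishes and $\tilde{\mathbb E}Q\le2\sqrt{wH}+5\|A\|H$. In general, $\|A_0\|\le2\|A\|$ and $\sqrt{2w_1}+2\sqrt{w_0}\le\sqrt{6w}$, so $\tilde{\mathbb E}Q\le\sqrt{6wH}+8\|A\|H$. In each case, $Q$ exceeds the same expression with $x$ in place of $H$, $\tilde{\mathbb P}$-almost surely. Hence $H>x$. ∎

## 3. Proof of Theorem 6

Take $K=1$. We first show that (6) forces
$$
\kappa\ge\frac{\mathbb EQ^2}{2\max(\mathbb EW,\ \mathbb EV/r)} \tag{13}
$$
for every pair $(A,\xi)$ in the class considered with $\mathbb EQ^2>0$.

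Draw $k$ independent copies of $\xi$ in succession, and use the block diagonal matrix with $k$ blocks equal to $A$. Its operator norm is $\|A\|$, and each of $Q,V,W$ becomes a sum of $k$ independent copies. Fix $w'>\max(\mathbb EW,\mathbb EV/r)$ and apply (6) with $w=kw'$. By the law of large numbers, the two constraints hold with probability tending to one. Since $\mathbb EQ=0$, the central limit theorem gives
$$
1-\Phi\Big(2\sqrt{\kappa w'x/\mathbb EQ^2}\Big)\le e^{-x}\qquad\text{for all }x>0.
$$
Letting $x\to\infty$ yields $2\kappa w'\ge\mathbb EQ^2$, which proves (13).

Under Assumption 2, take $n=2$ and $a_{12}=a_{21}=1$. Let $\xi_1$ equal $\pm1$ with probability $r/2$ each, and $0$ otherwise. Let $\xi_2$ be $|\xi_1|$ times an independent random sign. Then $\sigma_1^2=r$ and $\sigma_2^2=\xi_1^2$, so
$$
\mathbb EQ^2=4r,\qquad W=2r,\qquad\mathbb EV=2r^2 .
$$
By (13), $\kappa\ge1$.

Under Assumption 1, let $B,\tau,\theta$ be as in Proposition 7(ii), with $\tau\le N$ for an integer $N$. For an integer $m\ge1$, let $n=Nm+1$. For $i<n$, let $\mathcal F_i$ be the Brownian filtration at time $i/m$, and set
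$$
g_i=\sqrt m\,\big(B_{i/m}-B_{(i-1)/m}\big),\qquad\sigma_i=\mathbf 1\{\tau>(i-1)/m\},\qquad a_{in}=a_{ni}=m^{-1/2}.
$$
All other entries of $A$ are zero. Let $\sigma_n=\sqrt\theta$, and let $g_n$ be standard normal and independent of $B$. With $\tau'=\lceil m\tau\rceil/m$,
$$
Q=2\sqrt\theta\,g_nB_{\tau'},\qquad V=2\theta\tau',\qquad W=2\tau' .
$$
Letting $m\to\infty$ in (13), dominated convergence gives
$$
\kappa\ge\frac{\mathbb E[\theta B_\tau^2]}{\max(\mathbb E\tau,\ \mathbb E[\theta\tau]/r)} .
$$
Proposition 7(ii) now shows that $\kappa\ge\psi(r)$. ∎

## 4. Technical lemmas: a weighted martingale inequality and entropy bounds

**Proposition 7.** *Let $r>0$.*

*(i) There are $\ell,\beta\ge0$ with $\ell+\beta\ge1$ and $\ell r+\beta=\psi(r)$ for which the following holds. Let $z_t$ be $\mathcal F_t$-measurable, standard normal and independent of $\mathcal F_{t-1}$. Let $\eta_t$ be bounded and $\mathcal F_{t-1}$-measurable, and put $h=\sum_t\eta_tz_t$ and $s=\sum_t\eta_t^2$. Then, for every random variable $\theta\in[0,1]$,*
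$$
\mathbb E[\theta h^2]\le\ell\,\mathbb E[\theta s]+\beta\,\mathbb Es .
$$

*(ii) Let $B$ be a standard Brownian motion. Then*
$$
\sup_{\tau,\theta}\ \frac{\mathbb E[\theta B_\tau^2]}{\max(\mathbb E\tau,\ \mathbb E[\theta\tau]/r)}\ge\psi(r),
$$
*where $\tau\ge1$ is a bounded stopping time and $\theta\in[0,1]$ is determined by the path up to time $\tau$.*

*Proof.* Let $a,b$ correspond to $\min(r,r_0)$ in (2). Put $\mathcal Lf=f''-zf'+2f$. For $s>0$,
$$
\big(\partial_s+\tfrac12\partial_h^2\big)\big[s\,f(h/\sqrt s)\big]=\tfrac12(\mathcal Lf)(h/\sqrt s). \tag{14}
$$
The equation $\mathcal Lf=0$ has the linearly independent solutions $z^2-1$ and
$$
\varphi(z)=(1-z^2)\big(T(z)-T(a)\big).
$$
The latter extends smoothly through $z=1$, with $\varphi(1)=\sqrt e$. It vanishes at $a$ and $b$ and is positive between them.

(i) If $r\ge r_0$, take $\ell=0$ and $\beta=1$, and use $\mathbb Eh^2=\mathbb Es$. Otherwise $a>0$. On $[a,b]$, define
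$$
\chi(z)=\frac{\int_a^zt^{-2}e^{t^2/2}\,dt}{\int_a^bt^{-2}e^{t^2/2}\,dt},\qquad f(z)=(z^2-1)\chi(z)-z\chi'(z).
$$
From $z\chi''=(z^2-2)\chi'$ we get $f'=2z\chi$ and $\mathcal Lf=0$. Thus $f$ is $\mu(z^2-1)$ plus a multiple of $\varphi$, for some real $\mu$. At the endpoints,
$$
\mu(a^2-1)=f(a)=-a\chi'(a)<0,\qquad\mu(b^2-1)=f(b)=b^2-1-b\chi'(b)<b^2-1 .
$$
Hence $0<\mu<1$. Set
$$
\beta=\mu(1-a^2),\qquad\ell=b^2-\mu(b^2-a^2).
$$
Both are positive, $\ell+\beta=b^2-f(b)>1$, and $\ell r+\beta=b^2r=\psi(r)$ by (2).

Extend $f$ by $-\beta$ on $[0,a]$ and by $z^2-\ell-\beta$ on $[b,\infty)$, and then to an even function. It is $C^1$, its derivative is Lipschitz, and $0\le f'(z)\le2z$ for $z\ge0$. So on $[0,\infty)$ the function $f$ is nondecreasing and $f-z^2$ is nonincreasing, which gives
$$
f(z)\ge(z^2-\ell)_+-\beta. \tag{15}
$$
On $(0,a)$, $(a,b)$ and $(b,\infty)$, the function $\mathcal Lf$ equals $-2\beta$, $0$ and $2(1-\ell-\beta)$ respectively. Thus $\mathcal Lf\le0$ almost everywhere.

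Let $U(y,t)=t\,f(y/\sqrt t)$ for $t>0$, and $U(y,0)=y^2$. This function is continuous, with $|U|\le C(y^2+t)$ and $|\partial_yU|\le2|y|$. Since $f'$ is Lipschitz, Itô's formula applies after mollifying $f$ and passing to the limit. By (14),
$$
\mathbb E\,U(y+B_\delta,\ t+\delta)\le U(y,t)\qquad(\delta\ge0)
$$
for $t>0$, and by continuity also for $t=0$. Apply this conditionally at each step $k$, with $\delta=\eta_k^2$. We obtain $\mathbb EU(h,s)\le U(0,0)=0$. By (15),
$$
\mathbb E[\theta(h^2-\ell s)]\le\mathbb E(h^2-\ell s)_+\le\beta\,\mathbb Es .
$$

(ii) Let $\rho=\inf\{t\ge1:B_t/\sqrt t\notin(a,b)\}$. By (14), the process $t\,\varphi(B_t/\sqrt t)$, started at time $1$ and stopped at $\rho$, is a martingale on the event $\{a<B_1<b\}$. On this event, for $N\ge1$,
$$
N\,\mathbb E\big[\varphi(B_N/\sqrt N)\mathbf 1_{\rho>N}\mid B_1\big]=\varphi(B_1). \tag{16}
$$
Since $\varphi$ is bounded on $[a,b]$, it follows that $\mathbb P(\rho>N)\ge c_0/N$ for some $c_0>0$. In particular, $\mathbb E\rho=\infty$.

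For an upper bound, put $R=\varphi(B_N/\sqrt N)/\varphi(B_1)$ on $\{\rho>N\}$. The stationary Gaussian process $e^{-t/2}B_{e^t}$ is reversible. Reversing it on $[0,\log N]$ preserves $\{\rho>N\}$ and exchanges $R$ and $1/R$. By (16),
$$
\mathbb P(\rho>N)\le\mathbb E\big[\tfrac12(R+1/R);\ \rho>N\big]=\mathbb E[R;\ \rho>N]\le1/N. \tag{17}
$$

Take $\tau=\min(\rho,N)$ and $\theta=\mathbf 1\{1<\rho\le N,\ B_\rho=b\sqrt\rho\}$. On $\{1<\rho\le N\}$,
$$
B_\tau^2=\big(a^2+(b^2-a^2)\theta\big)\tau .
$$
By (17), the expectation of $B_\tau^2+\tau$ on $\{\rho=1\}\cup\{\rho>N\}$ is bounded uniformly in $N$. Wald's identity therefore gives
$$
\mathbb E\tau=\mathbb EB_\tau^2=a^2\,\mathbb E\tau+(b^2-a^2)\,\mathbb E[\theta\tau]+O(1).
$$
As $N\to\infty$ we have $\mathbb E\tau\to\infty$, so $\mathbb E[\theta\tau]/\mathbb E\tau\to\min(r,r_0)$. Since $\theta B_\tau^2=b^2\theta\tau$, the ratio in (ii) tends to $b^2\min(r,r_0)=\psi(r)$. ∎

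Part (i) of the last proposition is a known sharpening of Talagrand's transportation inequality [1, 16]. We include its short derivation.

**Proposition 8.** *Let the law of $Y$ have relative entropy $H<\infty$ with respect to the law of $X$.*

*(i) Suppose $X$ is standard normal. Let $F$ be the distribution function of $Y$, and put $z=\Phi^{-1}(F(Y))$, $u=Y-z$ and $d=\mathbb E[uz]$. Then $d>-1$ and*
$$
H\ge\tfrac12\mathbb Eu^2+d-\log(1+d).
$$

*(ii) Suppose $X$ is centered, has variance $\sigma^2$, and satisfies (1) with $K=1$. Then*
$$
(\mathbb EY)^2\le2H,\qquad|\mathbb EY^2-\sigma^2|\le\sigma\sqrt{2H}+H .
$$

*Proof.* (i) Finite entropy implies $\mathbb EY^2<\infty$. Since $z$ is a centered, nonconstant, nondecreasing function of $Y$, the number $\alpha=\mathbb E[Yz]=1+d$ is positive.

Talagrand's inequality [16] bounds the squared quadratic Wasserstein distance to the standard normal law by twice the relative entropy. Apply it to $Y/\alpha$, whose monotone coupling with $z$ is optimal:
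$$
\alpha^{-2}\mathbb EY^2-1=\mathbb E(Y/\alpha-z)^2\le2H+2\log\alpha+(\alpha^{-2}-1)\mathbb EY^2 .
$$
Substituting $\mathbb EY^2=1+2d+\mathbb Eu^2$ gives the claim.

(ii) We show that
$$
\log\mathbb Ee^{sX}\le\frac{s^2}2\quad(s\in\mathbb R),\qquad\log\mathbb Ee^{s(X^2-\sigma^2)}\le\frac{\sigma^2s^2}{2(1-|s|)}\quad(|s|<1). \tag{18}
$$
Both claims then follow from the entropy inequality $\mathbb E\phi(Y)\le H+\log\mathbb Ee^{\phi(X)}$, by optimizing over $s$.

As in [3], we expand the exponentials. Condition (1) gives
$$
\mathbb Ee^{sX^2}\le1+s\sigma^2+\tfrac12\sigma^2\sum_{p\ge2}|s|^p,
$$
which proves the second bound in (18).

For the first bound, $\sigma^4\le\mathbb EX^4\le\sigma^2$ and the Cauchy–Schwarz inequality give
$$
|\mathbb EX^3|=|\mathbb E[X(X^2-\sigma^2)]|\le\sqrt{1-\sigma^2}.
$$
Consequently,
$$
\frac{s^2\sigma^2}2+\frac{s^3\,\mathbb EX^3}6\le\frac{s^2}2+\frac{s^4}{72}.
$$
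For $p\ge2$ and real $y$, the inequality $2t\le1+t^2$ with $t=|y|/(2p+1)$ yields
$$
\frac{|y|^{2p+1}}{(2p+1)!}\le\frac12\,\frac{y^{2p}}{(2p)!}+\frac35\,\frac{y^{2p+2}}{(2p+2)!}.
$$
Using (1) once more,
$$
\mathbb Ee^{sX}\le1+\frac{s^2}2+\frac{s^4}{72}+\frac{21}{20}\sum_{p\ge2}\frac{p!}{(2p)!}\,s^{2p}.
$$
The coefficient of $s^4$ is $1/72+7/80<1/8$. For $p\ge3$, the coefficient of $s^{2p}$ is at most $1/(2^pp!)$, because $\binom{2p}p\ge\frac{21}{20}2^p$. The right-hand side is therefore at most $e^{s^2/2}$. ∎

## References

[1] D. Bakry, F. Bolley and I. Gentil. Dimension dependent hypercontractivity for Gaussian kernels. *Probab. Theory Related Fields* 154, 2012.

[2] R. Bañuelos and A. Osękowski. Sharp weighted $L^2$ inequalities for square functions. arXiv:1603.07618.

[3] P. C. Bellec. Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

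[5] L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. II, 1967.

[6] S.-Y. A. Chang, J. M. Wilson and T. H. Wolff. Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* 60, 1985.

[7] G. Dai, Y. He, K. Wang and Y. Zhu. A note on the improved sparse Hanson–Wright inequalities. arXiv:2505.20799.

[8] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43, 1976.

[9] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[10] D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* 42, 1971.

[11] L. Leskelä and M. Vihola. Conditional convex orders and measurable martingale couplings. *Bernoulli* 23, 2017.

[12] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.

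[13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[14] A. A. Sherstov, A. A. Storozhenko and P. Wu. An optimal separation of randomized and quantum query complexity. arXiv:2008.10223.

[15] M. Skórski. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[17] S. Zhou. Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli* 25, 2019.

[18] I. Ziemann. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
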